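\documentclass[11pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{natbib}
\usepackage{fullpage}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\X}{\mathcal{X}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{ass}{Assumption}
\newtheorem{remark}{Remark}

\title{Short proofs for globally-centered autocovariances in MCMC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When several Markov chains are run in parallel, their sample autocovariances can be centered at the mean of all the chains. Agarwal and Vats found the bias of this estimator and showed that the associated spectral variance estimator is strongly consistent. We give short, self-contained proofs of both theorems. The bias follows from a single covariance calculation, which is exact at every sample size and lag. Strong consistency follows from a deterministic inequality and a supermartingale bound on partial sums, with no strong invariance principle and no Brownian motion. For the usual truncation points, no rate of ergodicity is needed either. We also correct a misprint in the ergodicity condition of the original statements.
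\end{abstract}

\section{Introduction}\label{sec:intro}

Parallel runs of a slowly mixing Markov chain Monte Carlo (MCMC) sampler can spend a long time in different parts of the state space. Centering each run at its own mean hides this disagreement and makes the sampler look better than it is. \citet{av} therefore center every run at the common mean. This gives their globally-centered estimator of the autocovariance function (G-ACvF) and, from it, a globally-centered spectral variance (G-SV) estimator. Their theory has two principal results: the bias of G-ACvF (their Theorem~1) and the strong consistency of G-SV (their Theorem~3). We give simpler proofs of both, and obtain the bias of G-SV (their Theorem~4) as a short consequence.

Throughout, $P$ is a Harris ergodic kernel on $\X\subseteq\mathbb{R}^d$ with invariant distribution $F$, so that $\|P^k(x,\cdot)-F\|_{TV}\to0$ for every $x$. We observe $n$ steps of each of the chains $\{X_{s,t}\}_{t\ge1}$, $s=1,\dots,m$, all with kernel $P$, and $m$ is fixed. The symbols $\E_F$ and $\Cov_F$ refer to independent chains started from $F$. Vectors carry the Euclidean norm and matrices the Frobenius norm, and $\|\cdot\|_r$ is the norm of $L^r(F)$. The kernel is \emph{polynomially ergodic of order $\xi$} if there is a function $H$ with $\E_FH<\infty$ such that
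\[
\sup_A|P^k(x,A)-F(A)|\le H(x)\,k^{-\xi}\qquad\text{for all }x\text{ and all }k\ge1.
\]
For a function of interest $g:\X\to\mathbb{R}^p$ and a number $q\ge1$, the basic condition is the following.

\begin{ass}\label{ass:poly}
For some $\delta>0$, $\E_F\|g\|^{2+\delta}<\infty$ and $P$ is polynomially ergodic of order $\xi>(q+1)(1+2/\delta)$.
\end{ass}

This is the condition of \citet{av}, after the correction explained in Section~\ref{sec:example}. Their proof of the bias formula expands the estimator around the individual chain means, evaluates four terms, and imports expansions from \citet{priestley} and \citet{song}. Their proof of consistency bounds four remainders using the strong invariance principle of \citet{kp} and the law of the iterated logarithm for Brownian motion. \citet{gv} use the same two tools for the analogous batch means estimator. \citet{bv} later used G-ACvF in initial sequence estimators. Their elementary consistency argument is for a fixed lag, whereas G-SV involves a growing number of lags. We know of no other proofs of the two theorems.

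Our calculations are made one lag at a time, around the true mean. The bias then depends only on the covariance of one observation with the global mean. Any change of center is controlled, for all lags at once, by the largest partial sum. The only outside results we need are H\"older's inequality, Birkhoff's ergodic theorem, and the convergence of nonnegative supermartingales.

The individual devices are known. Expansion around the true mean is the classical route to the exact bias for a single series (\citealp[Chapter~8]{anderson}; see \citealp{fj}, for a recent lattice version), and \citet{av} also use the true mean as an intermediate center in their consistency proof. Our bound on partial sums is a weak form of the law of the iterated logarithm. Its proof combines the martingale decomposition of \citet{gl}, the supermartingale of \citet[Lemma~B.1]{bt}, and the method of mixtures \citep{dr,robbins,dkl}. Martingale methods were applied to single-chain spectral variance estimators by \citet{atchade}.

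\subsection{Demonstrative example}\label{sec:example}

The arXiv version of \citet{av} prints the order of ergodicity as a quotient, $\xi>(q+1+\epsilon)/(1+2/\delta)$. The companion papers have the product $(q+1+\epsilon)(1+2/\delta)$; see Assumption~1 of \citet{vf} and, for $q=1$, of \citet{gv}. The condition is there to make the sum of the autocovariances finite \citep[Remark~2]{av}, and the following example shows that the quotient does not achieve this. The example is not used in the proofs.

Let $\X=(-1,1)$. From $x$, the chain stays put with probability $|x|$ and otherwise moves to a draw from the density $1-|y|$. It is reversible for the uniform distribution $F$. Since $Pu(x)=|x|u(x)$ for bounded odd $u$,
\[
\Cov_F(X_1,X_{1+k})=\E_F|X_1|^{k+2}=\frac1{k+3},
\]
which is not summable. Now run one copy from $x$ and one from $F$ with the same proposals and the same uniform variables $U_t$, where a copy moves if $U_t$ exceeds the modulus of its state. The copies have merged after $k$ steps if both starting points and all $k$ proposals have modulus at most $1-\eta$ and some $U_t$ exceeds $1-\eta$. With $\eta=k^{-3/4}$,
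\[
\sup_A|P^k(x,A)-F(A)|\le 1\{1-|x|<\eta\}+\eta+k\eta^2+(1-\eta)^k\le4(1-|x|)^{-2/3}k^{-1/2}.
\]
So this bounded chain is polynomially ergodic of order $1/2$. It satisfies the quotient condition with $q=1$, $\delta=1/2$ and $\epsilon=1/4$, yet its long-run variance is infinite.

We therefore read the condition as a product, and drop $\epsilon$ because the inequality is strict. The choice of reading does not affect Theorem~\ref{th:bias}, which holds whenever the series in it converge. Remark~\ref{rem:scope} describes its effect on strong consistency.

\section{Globally-centered autocovariance}\label{sec:acvf}

Suppose $\E_F\|X_{1,1}\|^2<\infty$. Write $\mu$ for the mean of $F$, and for $k\ge0$ put
\[
\Gamma(k)=\E_F\big[(X_{1,1}-\mu)(X_{1,1+k}-\mu)^T\big].
\]
Here and for all estimators, the value at lag $-k$ is the transpose of the value at lag $k$. When the series converge, let $\Sigma=\sum_{k\in\mathbb{Z}}\Gamma(k)$ and $\Phi=\sum_{k\in\mathbb{Z}}|k|\Gamma(k)$. With $\bar X_s=n^{-1}\sum_{t=1}^nX_{s,t}$ and $\bar{\bar X}=m^{-1}\sum_{s=1}^m\bar X_s$, the G-ACvF estimator is
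\[
\hat\Gamma_{G,s}(k)=\frac1n\sum_{t=1}^{n-k}(X_{s,t}-\bar{\bar X})(X_{s,t+k}-\bar{\bar X})^T,\qquad 0\le k<n.
\]
The locally-centered estimator $\hat\Gamma_s(k)$ has $\bar X_s$ in place of $\bar{\bar X}$, and so corresponds to $m=1$. The proof of the next theorem is in Appendix~\ref{app:bias}.

\begin{theorem}\label{th:bias}
If $\sum_{k\ge0}\Gamma(k)$ converges, then, uniformly in $|k|<n$,
\begin{equation}\label{eq:bias}
\E_F\big[\hat\Gamma_{G,s}(k)\big]=\Big(1-\frac{|k|}n\Big)\Big(\Gamma(k)-\frac{\Sigma}{mn}\Big)+o(n^{-1}).
\end{equation}
Hence, if $\Phi$ is also finite,
\begin{equation}\label{eq:biasAV}
\E_F\big[\hat\Gamma_{G,s}(k)\big]=\Big(1-\frac{|k|}n\Big)\Big(\Gamma(k)-\frac{\Sigma}{mn}-\frac{\Phi}{mn^2}\Big)+o(n^{-1}).
\end{equation}
Under Assumption~\ref{ass:poly} with $g(x)=x$ and $q=1$, both series converge absolutely and both remainders are $O(n^{-2})$.
\end{theorem}

Equation~\eqref{eq:biasAV} is Theorem~1 of \citet{av}. Our proof gives the expectation exactly, so the bias reduction that motivates the estimator can be stated at every sample size.

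\begin{corollary}\label{cor:finite}
For all $n$ and all $|k|<n$,
\[
\E_F\big[\hat\Gamma_{G,s}(k)\big]-\Big(1-\frac{|k|}n\Big)\Gamma(k)=\frac1m\left\{\E_F\big[\hat\Gamma_s(k)\big]-\Big(1-\frac{|k|}n\Big)\Gamma(k)\right\}.
\]
If the $i$th diagonal entries $\Gamma^{ii}(l)$ are nonnegative for all $l$, then
\[
\E_F\big[\hat\Gamma^{ii}_s(k)\big]\le\E_F\big[\hat\Gamma^{ii}_{G,s}(k)\big]\le\Gamma^{ii}(k).
\]
\end{corollary}

\section{Long-run variance estimators}\label{sec:lrv}

Now let $Y_{s,t}=g(X_{s,t})$, where $\E_F\|g\|^2<\infty$, and let $\mu_g=\E_Fg$. Define $\bar Y_s$, $\bar{\bar Y}$, $\Upsilon$, $\hat\Upsilon_s$ and $\hat\Upsilon_{G,s}$ from $Y$ as $\bar X_s$, $\bar{\bar X}$, $\Gamma$, $\hat\Gamma_s$ and $\hat\Gamma_{G,s}$ were defined from $X$. In this section $\Sigma=\sum_{k\in\mathbb{Z}}\Upsilon(k)$ and $\Phi^{(q)}=\sum_{k\in\mathbb{Z}}|k|^q\Upsilon(k)$.

\subsection{Globally-centered spectral variance estimators}

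Fix integer truncation points $1\le b_n\le n$ and a lag window $w:\mathbb{R}\to[-c,c]$ with $w(0)=1$. We need no continuity or integrability of $w$. The single-chain and G-SV estimators are
\[
\hat\Sigma_s=\sum_{|k|<b_n}w\Big(\frac k{b_n}\Big)\hat\Upsilon_s(k)
\qquad\text{and}\qquad
\hat\Sigma_G=\frac1m\sum_{s=1}^m\sum_{|k|<b_n}w\Big(\frac k{b_n}\Big)\hat\Upsilon_{G,s}(k).
\]
Let $\hat\Sigma_A=m^{-1}\sum_{s=1}^m\hat\Sigma_s$.

\subsubsection{Theoretical results}

In the next theorem the chains may have any initial distributions and need not be independent. The proof is in Appendix~\ref{app:cons}.

\begin{theorem}\label{th:cons}
Suppose that either
\begin{itemize}
\item[(a)] Assumption~\ref{ass:poly} holds with $q=1$, and $n^{-1}b_n\log\log n\to0$; or
\item[(b)] $\sum_{k\ge0}\Upsilon(k)$ converges, and $b_n=O(n/\log^4n)$.
\end{itemize}
Then $\hat\Sigma_G-\hat\Sigma_A\to0$ almost surely. In particular, if $\hat\Sigma_s\to\Sigma$ almost surely for every $s$, then $\hat\Sigma_G\to\Sigma$ almost surely.
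\end{theorem}

\begin{remark}\label{rem:scope}
Part (a) contains Theorem~3 of \citet{av}, with the misprint corrected. Part (b) is an addition. It needs no rate of ergodicity and covers $b_n=\lfloor n^\nu\rfloor$ for every $0<\nu<1$, so for these truncation points the result holds under the quotient condition too, whenever $\Sigma$ exists. Part (a) uses Assumption~\ref{ass:poly} only to show that the centered partial sums are $O(\sqrt{n\log\log n})$. Its conclusion therefore also holds for every chain satisfying the strong invariance principle on which the original proof rests. We make no claim when that growth bound and (b) both fail.
\end{remark}

Because Theorem~\ref{th:bias} is uniform in the lag, it can be summed over lags. This gives Theorem~4 of \citet{av}; the proof is in Appendix~\ref{app:svbias}.

\begin{theorem}\label{th:svbias}
Let Assumption~\ref{ass:poly} hold for a $q\ge1$ such that $k_q=\lim_{x\to0}(1-w(x))/|x|^q$ exists and is finite. If $b_n\to\infty$ and $b_n^{q+1}/n\to0$, then $b_n^q\,\E_F[\hat\Sigma_G-\Sigma]\to-k_q\Phi^{(q)}$.
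\end{theorem}

\section{Discussion}

Global centering has two simple effects. In expectation, it divides the error due to estimating the mean by exactly $m$. Along a sample path, it moves the spectral variance estimator by at most a constant times $b_n/n^2$ times the square of the largest centered partial sum; see \eqref{eq:det}. The second statement is deterministic, so it also applies to truncation points and bounded windows chosen from the data. We have not revisited the variance formula of \citet[Theorem~5]{av}, which depends on fourth-order calculations for a single chain.

\appendix
\section{Theoretical results}

\subsection{Preliminaries}

Polynomial ergodicity enters only through a standard covariance inequality of the type proved by \citet{davydov}. We include its proof.

\begin{lemma}\label{lem:cov}
Under Assumption~\ref{ass:poly}, $\sum_k|k|^q\|\Upsilon(k)\|<\infty$, and $\sum_{k\ge0}\|P^kf\|_2<\infty$ for every coordinate $f$ of $g-\mu_g$.
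\end{lemma}

\begin{proof}
Let $\nu$ be the stationary law of $(X_1,X_{1+k})$ minus $F\otimes F$. Both marginals of the variation measure $|\nu|$ are at most $2F$. For a measurable set $A$ with sections $A_x$,
\[
|\nu(A)|\le\int|P^k(x,A_x)-F(A_x)|\,F(dx)\le k^{-\xi}\,\E_FH,
\]
so $|\nu|$ has mass at most $2k^{-\xi}\E_FH$. If $\theta=1-1/r_1-1/r_2>0$, H\"older's inequality with exponents $r_1,r_2,1/\theta$ gives
\[
\big|\Cov_F(u(X_1),v(X_{1+k}))\big|\le\int|u(x)v(y)|\,d|\nu|\le2\|u\|_{r_1}\|v\|_{r_2}\big(k^{-\xi}\E_FH\big)^\theta.
\]
For the first claim, let $u,v$ be coordinates of $g$ and $r_1=r_2=2+\delta$. Then $\xi\theta=\xi/(1+2/\delta)>q+1$. For the second, let $u=P^kf$, $v=f$, $r_1=2$ and $r_2=2+\delta$. The covariance is $\|P^kf\|_2^2$, so $\|P^kf\|_2=O(k^{-\xi\theta})$, where now $\xi\theta=\xi/\{2(1+2/\delta)\}>1$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:bias}}\label{app:bias}

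By transposition we may take $k\ge0$. Put $Z_{s,t}=X_{s,t}-\mu$ and $a=\bar{\bar X}-\mu$, and let
\[
C_t=\sum_{j=1}^n\Gamma(j-t),\qquad\bar C=\frac1n\sum_{t=1}^nC_t.
\]
Distinct chains are independent, so $\E_F[Z_{s,t}a^T]=C_t/(mn)$. Averaging over $s$ and $t$ gives $\E_F[aa^T]=\bar C/(mn)$. Multiplying out $(Z_{s,t}-a)(Z_{s,t+k}-a)^T$, we obtain
\begin{equation}\label{eq:exact}
\E_F\big[\hat\Gamma_{G,s}(k)\big]=\Big(1-\frac kn\Big)\Gamma(k)-\frac1{mn^2}\sum_{t=1}^{n-k}\big(C_t+C_{t+k}^T-\bar C\big).
\end{equation}
The tails $R_j=\sum_{l\ge j}\Gamma(l)$ tend to zero, and $C_t=\Sigma-R_t^T-R_{n+1-t}$. Replacing each of $C_t$, $C_{t+k}^T$ and $\bar C$ by the symmetric matrix $\Sigma$ therefore changes the right side of \eqref{eq:exact} by at most
\[
\frac3{mn^2}\sum_{t=1}^n\|C_t-\Sigma\|\le\frac6{mn^2}\sum_{j=1}^n\|R_j\|=o(n^{-1}).
\]
This proves \eqref{eq:bias}, and \eqref{eq:biasAV} follows since $\Phi/(mn^2)=O(n^{-2})$. Under Assumption~\ref{ass:poly}, Lemma~\ref{lem:cov} gives $\sum_{j\ge1}\|R_j\|\le\sum_{l\ge1}l\|\Gamma(l)\|<\infty$, which proves the last assertion. \qed

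\begin{proof}[Proof of Corollary~\ref{cor:finite}]
The identity follows by comparing \eqref{eq:exact} with its case $m=1$. For the inequalities, it suffices to show that the sum in \eqref{eq:exact} has a nonnegative $i$th diagonal entry. The numbers $T_j=\Gamma^{ii}(0)/2+\sum_{l=1}^j\Gamma^{ii}(l)$ are nonnegative and nondecreasing, and $C_t^{ii}=T_{t-1}+T_{n-t}$. Hence
\[
\sum_{t=1}^{n-k}\big(C_t^{ii}+C_{t+k}^{ii}\big)\ge2\sum_{j=k}^{n-1}T_j\ge\frac{2(n-k)}n\sum_{j=0}^{n-1}T_j=(n-k)\bar C^{ii}.\qedhere
\]
\end{proof}

\subsection{Strong consistency of the G-SV estimator}\label{app:cons}

Now put $Z_{s,t}=Y_{s,t}-\mu_g$, and let
\[
S_{s,j}=\sum_{t=1}^jZ_{s,t},\qquad M_n=\max_{s\le m}\max_{j\le n}\|S_{s,j}\|.
\]
Theorem~\ref{th:cons} follows by inserting the bounds of Lemma~\ref{lem:growth} into Lemma~\ref{lem:det}.

\begin{lemma}\label{lem:det}
On every sample path,
\begin{equation}\label{eq:det}
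\|\hat\Sigma_G-\hat\Sigma_A\|\le16\,c\,b_nM_n^2/n^2.
\end{equation}
\end{lemma}

\begin{proof}
For $0\le k<n$ and any vector $a$,
\[
\sum_{t=1}^{n-k}(Z_{s,t}-a)(Z_{s,t+k}-a)^T-\sum_{t=1}^{n-k}Z_{s,t}Z_{s,t+k}^T=(n-k)aa^T-S_{s,n-k}a^T-a(S_{s,n}-S_{s,k})^T.
\]
If $\|a\|\le M_n/n$, the right side has norm at most $4M_n^2/n$. This applies to both $a=\bar{\bar Y}-\mu_g$ and $a=\bar Y_s-\mu_g$, so $\|\hat\Upsilon_{G,s}(k)-\hat\Upsilon_s(k)\|\le8M_n^2/n^2$. The same bound holds at lag $-k$. There are fewer than $2b_n$ lags, each with a weight of modulus at most $c$.
\end{proof}

\begin{lemma}\label{lem:growth}
For any initial distributions, the following hold almost surely.
\begin{itemize}
\item[(a)] Under Assumption~\ref{ass:poly} with $q=1$, $M_n^2=O(n\log\log n)$.
\item[(b)] If $\sum_{k\ge0}\Upsilon(k)$ converges, $M_n^2=o(n\log^4n)$.
\end{itemize}
\end{lemma}

\begin{proof}
Both rates eventually increase to infinity. It is therefore enough to prove each bound for $S_n^2$, where $S_n=\sum_{t=1}^nf(X_t)$ for one chain and one coordinate $f$ of $g-\mu_g$. The event that the bound holds is shift invariant, so its probability $\phi(x)$ from the starting point $x$ satisfies $\phi(x)=P^k\phi(x)\to\E_F\phi$. Thus we may assume that the chain is stationary.

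(a) By Lemma~\ref{lem:cov}, $h=\sum_{k\ge0}P^kf$ lies in $L^2(F)$, and $f=h-Ph$ almost everywhere. Therefore
\[
S_n=N_n+h(X_1)-h(X_{n+1}),\qquad N_n=\sum_{t=1}^nD_t,\qquad D_t=h(X_{t+1})-Ph(X_t),
\]
where the $D_t$ are stationary, square-integrable martingale differences. Let $v_t=\E[D_t^2\mid X_t]$ and $V_n=\sum_{t=1}^n(D_t^2+v_t)$. By Birkhoff's theorem, almost surely
\[
V_n=O(n)\qquad\text{and}\qquad h(X_{n+1})^2\le\sum_{t=1}^{n+1}h(X_t)^2=O(n).
\]
It remains to bound $N_n$.

For real $x$ we have $e^{x-x^2/2}\le1+x+x^2/2$. Indeed, $\log(1+x+x^2/2)-x+x^2/2$ vanishes at $0$, and its derivative $x(2+x+x^2)/(2+2x+x^2)$ has the sign of $x$. So for real $\lambda$,
\[
\E\big[e^{\lambda D_t-\lambda^2D_t^2/2}\mid X_1,\dots,X_t\big]\le1+\lambda^2v_t/2\le e^{\lambda^2v_t/2}.
\]
Hence $L_n(\lambda)=\exp(\lambda N_n-\lambda^2V_n/2)$ is a nonnegative supermartingale with $L_0(\lambda)=1$. The mixture
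\[
\sum_{j\ge1}j^{-2}\big\{L_n(2^{-j})+L_n(-2^{-j})\big\}
\]
is again a nonnegative supermartingale with finite mean. It converges almost surely, so its supremum $W$ over $n$ is almost surely finite. Each term is at most $W$, and taking logarithms gives
\[
|N_n|\le2^j\log(Wj^2)+2^{-j-1}V_n\qquad\text{for all }n,j\ge1.
\]
For large $n$, choose $j$ with $2^j\le\sqrt{n/\log\log n}<2^{j+1}$. Then $\log(Wj^2)=O(\log\log n)$, and both terms on the right are $O(\sqrt{n\log\log n})$.

(b) This is the dyadic argument of Rademacher and Menshov, and it is needed only for Theorem~\ref{th:cons}(b). The partial sums of the autocovariance series are bounded, so $\E_FS_n^2\le Kn$ for some $K$. For each $0\le i\le j$, cut $\{1,\dots,2^j\}$ into consecutive blocks of length $2^i$, and sum $f(X_t)$ over each block. Let $Q_j$ be the sum of the squares of all these block sums. Then $\E_FQ_j\le K(j+1)2^j$, so $\sum_{j\ge1}Q_j/(j^32^j)$ has finite mean, and $Q_j=o(j^32^j)$ almost surely. With $j=\lceil\log_2n\rceil$, the binary expansion of $n$ writes $S_n$ as a sum of at most $j+1$ distinct block sums. Hence $S_n^2\le(j+1)Q_j=o(n\log^4n)$.
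\end{proof}

\subsection{Proof of Theorem~\ref{th:svbias}}\label{app:svbias}

The proof of \eqref{eq:bias} does not use the Markov property, so it applies to $Y$. By Lemma~\ref{lem:cov}, $|k|\,\|\Upsilon(k)\|$ is bounded, and hence $\E_F[\hat\Upsilon_{G,s}(k)]=\Upsilon(k)+O(n^{-1})$ uniformly in $|k|<n$. With $w_0(x)=w(x)1\{|x|<1\}$, summing over lags gives
\[
b_n^q\,\E_F\big[\hat\Sigma_G-\Sigma\big]=-\sum_{k\ne0}\frac{1-w_0(k/b_n)}{|k/b_n|^q}\,|k|^q\,\Upsilon(k)+O\Big(\frac{b_n^{q+1}}n\Big).
\]
The function $(1-w_0(x))/|x|^q$ is bounded on $x\ne0$ and tends to $k_q$ as $x\to0$. Since $\sum_k|k|^q\|\Upsilon(k)\|<\infty$, dominated convergence gives the limit $-k_q\Phi^{(q)}$. \qed

\begin{thebibliography}{99}

\bibitem[Agarwal and Vats(2020)]{av}
Agarwal, M. and Vats, D. (2020). Globally-centered autocovariances in MCMC. arXiv:2009.01799. Theorem numbers refer to the arXiv version.

\bibitem[Anderson(1971)]{anderson}
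Anderson, T.~W. (1971). \emph{The Statistical Analysis of Time Series}. Wiley.

\bibitem[Atchad\'e(2011)]{atchade}
Atchad\'e, Y.~F. (2011). Kernel estimators of asymptotic variance for adaptive Markov chain Monte Carlo. \emph{Annals of Statistics}, 39:990--1011.

\bibitem[Banerjee and Vats(2024)]{bv}
Banerjee, A. and Vats, D. (2024). Efficient multivariate initial sequence estimators for MCMC. arXiv:2406.15874.

\bibitem[Bercu and Touati(2008)]{bt}
Bercu, B. and Touati, A. (2008). Exponential inequalities for self-normalized martingales with applications. \emph{Annals of Applied Probability}, 18:1848--1869.

\bibitem[Darling and Robbins(1967)]{dr}
Darling, D.~A. and Robbins, H. (1967). Iterated logarithm inequalities. \emph{Proceedings of the National Academy of Sciences}, 57:1188--1192.

\bibitem[Davydov(1968)]{davydov}
Davydov, Yu.~A. (1968). Convergence of distributions generated by stationary stochastic processes. \emph{Theory of Probability and its Applications}, 13:691--696.

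\bibitem[de~la Pe\~na et~al.(2004)]{dkl}
de~la Pe\~na, V.~H., Klass, M.~J., and Lai, T.~L. (2004). Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. \emph{Annals of Probability}, 32:1902--1933.

\bibitem[Fioravanti and Jentsch(2026)]{fj}
Fioravanti, A. and Jentsch, C. (2026). Nonparametric covariance estimation with bias correction for spatial lattice processes. arXiv:2610.11860.

\bibitem[Gordin and Lif\v{s}ic(1978)]{gl}
Gordin, M.~I. and Lif\v{s}ic, B.~A. (1978). The central limit theorem for stationary Markov processes. \emph{Soviet Mathematics Doklady}, 19:392--394.

\bibitem[Gupta and Vats(2020)]{gv}
Gupta, K. and Vats, D. (2020). Estimating Monte Carlo variance from multiple Markov chains. arXiv:2007.04229, version of July 2020.

\bibitem[Kuelbs and Philipp(1980)]{kp}
Kuelbs, J. and Philipp, W. (1980). Almost sure invariance principles for partial sums of mixing $B$-valued random variables. \emph{Annals of Probability}, 8:1003--1036.

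\bibitem[Priestley(1981)]{priestley}
Priestley, M.~B. (1981). \emph{Spectral Analysis and Time Series}. Academic Press.

\bibitem[Robbins(1970)]{robbins}
Robbins, H. (1970). Statistical methods related to the law of the iterated logarithm. \emph{Annals of Mathematical Statistics}, 41:1397--1409.

\bibitem[Song and Schmeiser(1995)]{song}
Song, W.~T. and Schmeiser, B.~W. (1995). Optimal mean-squared-error batch sizes. \emph{Management Science}, 41:110--123.

\bibitem[Vats and Flegal(2020)]{vf}
Vats, D. and Flegal, J.~M. (2020). Lugsail lag windows for estimating time-average covariance matrices. arXiv:1809.04541, version of May 2020.

\end{thebibliography}
\end{document}
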